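# Byzantine Machine Learning Is Hard: The Price of Matching Attack-Free SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-resilient algorithms for non-convex learning come with proofs that they reach a stationary point. They are evaluated, however, by whether their model is as good as the one trained without an attack. We determine the cost of guaranteeing the latter, assuming only smoothness and bounded variance.

Suppose that attack-free SGD uses $N$ samples, that $f$ of the $n$ workers are Byzantine, and that each worker has about $N/m$ samples. In the worst case, matching the loss of SGD takes
$$\Theta\left(N\tbinom{n}{m}\Big/\tbinom{n-f}{m}\right)$$
gradient evaluations. This is the cost of retraining on random groups of $m$ workers until one group is entirely honest, and it is exponential in $f$ when $m=\Omega(n)$. The lower bound is unconditional and covers every gradient-based protocol. Its attackers follow the protocol, on data distributed exactly like honest data. It follows that, with fresh samples, the best parallel speedup is $(1\pm o(1))\ln f/\ln\frac{n}{n-f}$.

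## 1 Introduction

Large models are commonly trained by a server that collects stochastic gradients from $n$ workers and averages them. One *Byzantine* worker, free to send anything, can ruin this procedure. The usual remedy is a robust aggregation rule (Blanchard et al., 2017; Yin et al., 2018). Combined with momentum at the workers, such rules drive the gradient norm to zero under the classical assumptions of SGD (Karimireddy et al., 2021). The RESAM framework of Farhadkhani et al. (2022) proves this for many rules and any minority of Byzantine workers. Later work has sharpened the rates (Allouah et al., 2023; Shi et al., 2025; Ruan et al., 2026).

A small gradient says little about the quality of a non-convex model. El Mhamdi et al. (2018) demonstrated that convergent defenses can be led to useless models, and stated the real objective: accuracy comparable to that of attack-free training. Experiments in the field, including those of RESAM, use this benchmark. To our knowledge, it was not known what it costs to guarantee it.

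In short, can a defense ensure that training under attack ends as well as training without one, and at what price?

### 1.1 Our Contributions

The answer is governed by the probability that $m$ random workers are all honest:
$$p_m:=\frac{\binom{n-f}{m}}{\binom nm}=\frac{\binom{n-m}{f}}{\binom nf},\qquad \Big(1-\frac f{n-m}\Big)^m\le p_m\le\Big(1-\frac fn\Big)^m. \tag{1}$$

**Byzantine resilience.** We prove matching upper and lower bounds.

(a) Any learner that uses $N$ samples can be matched with slightly more than $N/m$ samples per worker and $O(1/p_m)$ training runs. The excess loss is dimension-free (Theorem 1).

(b) With slightly fewer than $N/m$ samples per worker, every protocol needs $\Omega(N/p_m)$ gradients on some smooth problems that vanilla SGD solves globally in one pass. With a smaller budget it makes essentially no progress (Theorem 2). This is our main result.

(c) With non-identical workers, $\Omega\big(\binom nf\big)$ gradients are needed even when all gradients are exact (Theorem 3).

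**Technical significance.** We show that an estimator more accurate than $m-1$ workers' data allow must correlate with the sampling noise of at least $m$ workers. Except with probability $p_m$, one of them is Byzantine and has chosen the direction of its noise. We then build a loss whose deep valley can be entered only from points whose error avoids those directions.

**Practical relevance.** The attack does not depend on this construction. In plain mean estimation, it moves *every* sufficiently accurate estimator along a secret random direction, by the same order as it moves the unprotected average (Theorem 4).

### 1.2 Closely Related Work

**Attacks and lower bounds.** El Mhamdi et al. (2018) and Baruch et al. (2019) hide perturbations within the honest variance to defeat particular rules. Our attack shares this idea and provably applies to all protocols. The lower bounds of Alistarh et al. (2018) and Yin et al. (2018) concern a vanishing statistical error, whose Byzantine part is negligible for $f\le\sqrt n$. Those of Shi et al. (2025) concern stationarity, for methods that see the workers through an aggregator.

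**Guarantees on the loss.** Konstantinov et al. (2020) and Jain & Orlitsky (2020) bound the excess risk with corrupted sources, under uniform convergence and finite VC dimension respectively. Their general results do not limit computation. The principle of our upper bound is old: retrying until the data are clean underlies RANSAC (Fischler & Bolles, 1981) and a reduction of Kearns & Li (1993). Cao et al. (2021) train on random groups of clients. We add a validation step that uses only untrusted gradients, and prove that the principle is optimal.

**Techniques.** Lemma 1 is a fingerprinting argument in the style of Bun et al. (2014) and Dwork et al. (2015). Hiding part of a function along an unknown direction goes back to Nemirovsky & Yudin (1983). Revealing it only on rare samples is an idea of Arjevani et al. (2023).

### 1.3 Paper Outline

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 discusses their scope. Appendix A lays out the lower bound, and Appendix B contains all proofs.

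## 2 Problem Statement

A *problem* consists of a data distribution $\mathcal D$ and a loss $q(\theta,x)$. We assume that $Q(\theta)=\mathbb E_{x\sim\mathcal D}\,q(\theta,x)$ attains its minimum $Q^*$. Training starts at $\theta_0=0$, and $\Delta:=Q(0)-Q^*$.

### 2.1 Vanilla Distributed SGD

With $n$ honest workers drawing fresh samples $x_{i,t}\sim\mathcal D$, the server computes
$$\theta_t=\theta_{t-1}-\frac\gamma n\sum_{i=1}^n\nabla q(\theta_{t-1},x_{i,t}),\qquad t=1,\dots,T.$$
This uses $N=nT$ samples. More generally, a *learner* $\mathcal A$ is any randomized procedure that makes at most $K$ gradient evaluations on $N$ independent samples and outputs $\theta^{\mathcal A}$. It is *one-pass* if it evaluates each sample once.

### 2.2 Classical Assumptions

**Assumption 1.** $\nabla Q$ is $L$-Lipschitz.

**Assumption 2.** For every $\theta$, $\mathbb E\,\nabla q(\theta,x)=\nabla Q(\theta)$ and $\mathbb E\|\nabla q(\theta,x)-\nabla Q(\theta)\|^2\le\sigma^2$.

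### 2.3 Byzantine Resilience

In an *$(R,M)$-protocol*, the server adaptively makes at most $M\ge1$ requests $(i,r,\theta)$ with $r\le R$, and then outputs $\hat\theta$. An honest worker $i$ replies with $\nabla q(\theta,x_{i,r})$, where $x_{i,r}\sim\mathcal D$ is drawn at its first use and stored. The server learns about the problem only from the replies. Its memory, computation and randomness are unlimited, so it can emulate momentum, local steps and any aggregation rule.

At most $f$ workers, fixed before the run, are Byzantine. They know the problem and the entire past, and reply arbitrarily.

**Definition 1 (Faithfulness).** Given $L,\sigma$ and a radius $D$, a protocol is *$(f,\epsilon,\delta)$-faithful* to $\mathcal A$ if, for every problem satisfying Assumptions 1 and 2, every attack, and every $c\in\mathbb R$,
$$\Pr[Q(\hat\theta)\le c+\epsilon]\ \ge\ \Pr\big[Q(\theta^{\mathcal A})\le c,\ \|\theta^{\mathcal A}\|\le D\big]-\delta.$$

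## 3 Random Groups with Robust Validation

### 3.1 Random Groups

To *deal* $J$ subsets of size $a$ from a finite set, cut a uniformly random ordering of it into as many disjoint subsets of size $a$ as fit. Repeat with independent orderings until there are $J$ subsets. We deal groups of workers and train one candidate on each.

### 3.2 Robust Validation

Candidates can be compared using gradients, because $Q(\theta)-Q(0)=\int_0^1\langle\nabla Q(t\theta),\theta\rangle\,dt$. A *block* of samples $x_1,\dots,x_b$ gives the estimate
$$\frac1b\sum_{l=1}^b\Big\langle\nabla q\Big(\frac{l-1/2}{b}\,\theta,\ x_l\Big),\theta\Big\rangle. \tag{2}$$

### 3.3 Skeleton of the Algorithm

Let $\nu=\frac12-\frac fn$. Given a group size $m$ and $V$ validation samples per worker, set
$$J=\Big\lceil\frac{\ln(2/\delta)}{p_m}\Big\rceil,\qquad k=\Big\lceil\frac8{\nu^2}\ln\frac{4J}\delta\Big\rceil,\qquad b=\Big\lfloor\frac{\nu nV}{16(f+k)}\Big\rfloor.$$

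> **Algorithm 1.**
> 1. Deal $J$ groups of $m$ workers. Run $\mathcal A$ on each group, using the first $\lceil N/m\rceil$ samples of its members. Replace any candidate of norm above $D$ by $0$.
> 2. List the next $V$ samples of every worker, worker by worker. Cut the list into $\lfloor nV/b\rfloor$ consecutive blocks of size $b$.
> 3. Deal $k$ blocks to each candidate. Its score is the median of the $k$ estimates (2).
> 4. Output a candidate of least score.

## 4 Main Theorems

### 4.1 Formal Statements

Throughout, $f\ge1$ and $C$ denotes a sufficiently large absolute constant.

> **Theorem 1 (Upper bound).** Let $f<n/2$, $1\le m\le n-f$ and $b\ge1$. For every learner $\mathcal A$, Algorithm 1 is $(f,\epsilon,\delta)$-faithful to $\mathcal A$ with
> $$R=\lceil N/m\rceil+V,\qquad M=J(K+kb),\qquad \epsilon=\frac{4\sigma D}{\sqrt{\nu b}}+\frac{LD^2}{2b}.$$

In the lower bound, the server may also hold $R_0\ge0$ trusted samples, whose evaluations count toward $M$. Other values of $L$ and $\sigma$ are obtained by rescaling.

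> **Theorem 2 (Lower bound).** Let $1\le m\le n-f$, $\eta,\delta\in(0,\frac12]$ and $N=nT$, with $\eta T\ge C\ln(N/\delta)$. Suppose that $R\le N$ and
> $$R_0+(m-1)R\le(1-\eta)N. \tag{3}$$
> Let $\pi$ be either $1$ or $20\ln(2/\delta)/(\eta N)$. There are an attack and a distribution over problems, with $L=13$, $\sigma^2=2$, $\Delta\ge4N^2$ and dimension $O(n^2\eta^{-2}\ln(N/\delta))$, such that:
>
> (i) On each problem, attack-free SGD with $\gamma=1/L$ satisfies $Q(\theta_T)\le Q^*+\Delta/N$ and $\|\theta_T\|\le5N$ with probability at least $1-\delta$.
>
> (ii) Under the attack, every $(R,M)$-protocol satisfies
> $$\Pr\big[Q(\hat\theta)<Q(0)-\Delta/N\big]\le3\pi\,p_m\,M.$$

For $\pi=1$, the gradient noise is additive Gaussian and every $q(\cdot,x)$ is $L$-smooth. For the other value, the noise also contains an independent term of norm at most $1$.

*Idea of the Proof.* The loss starts as a linear slope with an unknown coefficient $\mu$, on which SGD computes a running mean of its samples. A deep valley opens only along a narrow corridor. To be in the corridor, a point must encode an estimate of $\mu$ with two properties.

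(a) It is nearly as accurate as the mean of $N$ samples.

(b) Its error is almost orthogonal to $f$ hidden directions.

In high dimension, honest SGD gets (b) for free. Each Byzantine worker aligns its mean noise with one of the hidden directions, which leaves the distribution of its data unchanged. Property (a) forces a protocol to rely on at least $m$ workers, and (b) forces all of them to be honest. Failed attempts reveal nothing about who is Byzantine. ∎

In the next two corollaries, fix $\eta\in(0,\frac12]$, $\delta\in(0,\frac14]$ and $\nu_0>0$, and assume $f\le(\frac12-\nu_0)n$. Hidden constants depend only on these three numbers, and $T/\ln N$ is large enough in terms of them. The negative statements take $L=13$, $\sigma^2=2$ and $D=5N$.

**Corollary 1 (Data against computation).** Let $n/f\le m\le n-f$ and $\ell=f+\ln(1/p_m)$.

(a) Every one-pass learner has an $(f,\epsilon,\delta)$-faithful protocol with $R\le(1+\eta)N/m$, $M=O(N/p_m)$ and
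$$\epsilon=O\Big(\sigma D\sqrt{\tfrac{\ell}{nR}}+LD^2\tfrac{\ell}{nR}\Big). \tag{4}$$

(b) If $R\le(1-\eta)N/m$, then even $(f,LD^2/100,\delta)$-faithfulness to vanilla SGD requires $M=\Omega(N/p_m)$.

A protocol is *streaming* if it evaluates each sample at most once, as RESAM does. Its *speedup* is $N/R$. Attack-free SGD has speedup $n$.

**Corollary 2 (Optimal speedup).** Let $f$ be large enough, and let $m^*=\ln f/\ln\frac n{n-f}$.

(a) Every one-pass learner has an $(f,\epsilon,\delta)$-faithful streaming protocol of speedup at least $(1-\eta)m^*$, with $\epsilon$ given by (4) for $\ell=f$.

(b) No streaming protocol of speedup at least $(1+\eta)m^*$ is $(f,LD^2/100,\delta)$-faithful to vanilla SGD.

Since $\ell=O(f)$ for $m\le n/4$, a standard argument shows that the leading term of (4) is also optimal when $Cn/f\le m\le n/4$.

**Proposition 1.** If $\delta\le\frac14$ and $N\ge30nR/f$, there is a one-pass learner for which $(f,\epsilon,\delta)$-faithfulness forces $\epsilon\ge\sigma D\sqrt{f/(10nR)}$, whatever $M$ is.

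When the workers have different losses, unlimited data no longer help.

> **Theorem 3 (Non-identical workers).** Let $f<n/2$ and $T=\lceil C\ln n\rceil$. There is a distribution over honest sets $\mathcal H$ of size $n-f$ and $13$-smooth losses $Q_1,\dots,Q_n$, in dimension $O(n^4\ln n)$ and with $\|\nabla Q_i-\nabla Q_j\|\le1$ everywhere, such that the following holds for $Q=\frac1{n-f}\sum_{i\in\mathcal H}Q_i$.
>
> (i) $\Delta\ge4n^2T^2$, and $T$ steps of gradient descent on $Q$ reach loss at most $Q^*+\Delta/(nT)$.
>
> (ii) An algorithm that evaluates $M$ exact local gradients attains $Q(\hat\theta)<Q(0)-\Delta/(nT)$ with probability at most $64M/\binom nf$.

The last result needs neither a constructed loss nor a limit on computation.

> **Theorem 4 (Mean estimation).** Let each worker hold $R$ samples from $\mathcal N(\mu,\sigma^2I_d/d)$, with $d\ge Cn\ln(3/\delta)$. Suppose that for some $m\ge1$ and every $\mu$, an estimator satisfies $\|\hat\theta-\mu\|^2\le\sigma^2/(mR)$ with probability at least $1-\delta$ when there is no attack.
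>
> Give $f$ random workers a uniformly random unit vector $v$. They can modify their data, leaving the joint law of all the data unchanged, so that for some $\mu$,
> $$\Pr\Big[\langle\hat\theta-\mu,v\rangle\ge\frac{\sigma\sqrt f}{2n\sqrt R}\Big]\ge1-2\delta-\frac{7n}{fm}.$$

### 4.2 Analysis & Discussion

**Impact of the number of Byzantine workers.** Taking $m=n/2$ allows each worker almost twice the data used by attack-free SGD. The overhead is still $1/p_m\ge2^f$. It is superpolynomial in $n$ already for $f=\ln^2n$, far below the threshold $\sqrt n$ of the statistical lower bounds.

**Comparison of speedups.** For $f=o(n)$, Corollary 2 says that each worker must do $(1\pm o(1))f/\ln f$ times as much work as without an attack. When a constant fraction is Byzantine, $n$ workers are worth $\Theta(\log n)$ trusted ones. There is no conflict with convergence theorems, since our losses have local minima outside the valley.

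**The attacker's leeway.** Without an attack, the error in Theorem 4 along $v$ is typically $O(\sigma/\sqrt{mRd})$. For $m=\Theta(n)$, the attack enlarges it by a factor $\Omega(\sqrt{fd/n})$. Bulyan (El Mhamdi et al., 2018) removes the $\sqrt d$ leeway along the coordinate axes. No accurate method can remove it along an unknown direction.

## 5 Additional Related Work & Discussion

**Knowledgeable server.** Theorem 2 shows that trusted data do not remove the barrier unless they nearly suffice for training. They do remove the need for an honest majority. Algorithm 1 uses that majority only for validation, so with $k$ trusted blocks it works for every $f\le n-m$.

**Non-identical workers.** Gupta & Vaidya (2020) obtain resilience by enumerating subsets of workers. For our objective, Theorem 3 shows that enumeration is optimal up to a polynomial factor. Indeed, one can run gradient descent on all $\binom nf$ subsets and score each result by the median of the workers' estimates (2). If the honest gradients are within $G$ of their mean, each score is accurate to $GD+LD^2/(4b)$.

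**Other barriers.** Mahloujifar et al. (2019) show that corrupted parties can amplify a protocol's existing failure probability. Goldwasser et al. (2022) construct undetectable backdoors for an adversary who controls training. The universality of high-precision SGD (Abbe et al., 2021) suggests hardness conditional on noisy parity. Theorem 2 needs no hardness assumption.

**Limitations.** Theorems 2 and 3 are worst-case oracle bounds on constructed losses. They do not show that any given neural network is hard to protect. With purely Gaussian noise we prove $M=\Omega(1/p_m)$; the further factor $N$ uses the extra bounded noise term. Theorem 1 requires the Byzantine set to be fixed before the server's random choices. Our results imply that any cheaper guarantee on model quality must use structure beyond Assumptions 1 and 2, and identifying that structure in practical models remains open.

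## Appendix A: Skeleton of the Proof for Theorem 2

The proof has four elements: a limit on estimation (A.2), the loss function (A.3), the success of SGD (A.4), and the failure of protocols under attack (A.5).

### A.1 Preliminary Notations

Fix integers $26\le t_0\le T$, $4\le N\le nT$, $R\le N$, $R_0$ and $1\le m\le n-f$. Fix reals $\eta\in[\frac1{nT},\frac12]$ and $\pi\in[\frac1{nT},1]$, and assume (3). Set
$$\vartheta=\frac\eta{100},\quad\rho=\frac{1+\eta/8}{\sqrt N},\quad\tau=\frac\eta{100n\sqrt N},\quad w=\frac{\pi\tau}{12},\quad H=2nT,\quad\gamma=\frac1{13},$$
and write $E=\exp(-d\vartheta^2/(32n))$. We use two standard facts.

**(F1)** For $j\le d$, a $d\times j$ matrix with independent $\mathcal N(0,1/d)$ entries has all its singular values within $\sqrt{j/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ (Davidson & Szarek, 2001).

**(F2)** Let $a\sim\mathcal N(0,I_d/d)$, let $u$ be uniform on the unit sphere, and let $v$ be a fixed unit vector. Each of the events $\|a\|>1+t$, $\langle a,v\rangle>t$ and $\langle u,v\rangle>t$ has probability at most $e^{-dt^2/2}$.

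### A.2 Correlation with the Workers' Noise

For some $N_0>0$, draw $\mu\sim\mathcal N(0,I_d/(dN_0))$. Given $\mu$, draw independent $X_{i,r}\sim\mathcal N(\mu,I_d/d)$: there are $R$ of them for each worker and $R_0$ for the server, which has index $0$. The vectors
$$a_0=\frac{\sum_r(X_{0,r}-\mu)-N_0\mu}{\sqrt{N_0+R_0}},\qquad a_i=\frac{\sum_r(X_{i,r}-\mu)}{\sqrt R}\quad(1\le i\le n)$$
are independent $\mathcal N(0,I_d/d)$. Put
$$\Lambda=N_0+R_0+nR,\qquad Z=\sqrt{N_0+R_0}\,a_0+\sqrt R\sum_{i=1}^na_i=\sum_{i,r}X_{i,r}-\Lambda\mu.$$
Let $\hat\mu$ be any randomized function of the $X_{i,r}$, and let $e=\hat\mu-\mu$.

**Lemma 1.** For any $N_0,R_0,R$ and any $\vartheta\in(0,\frac1{100}]$, the following holds with probability at least $1-3E$. The matrix $(a_0,\dots,a_n)$ has operator norm at most $1+\vartheta$, and
$$\Lambda\|e\|^2\le4n\ \Longrightarrow\ \langle e,Z\rangle\ge1-3\vartheta.$$

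**Lemma 2.** Let $N_0=\eta N/4$, and let $B$ be an independent uniform set of $f$ workers. Then
$$\Pr\big[\|e\|\le\rho+\tau\ \text{ and }\ |\langle e,a_i\rangle|\le2\tau\|a_i\|\text{ for all }i\in B\big]\le p_m+3E.$$

### A.3 The Loss Function

Write $\theta=(s,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. A problem is specified by $\mu$ and unit vectors $u,v_1,\dots,v_f$. The *corridor* is the closed convex set
$$\mathcal C=\{(s,y):\ s\ge\gamma t_0,\ \ \|y-s\mu\|\le\rho s,\ \ |\langle y-s\mu,v_j\rangle|\le\tau s\text{ for all }j\}.$$
Define
$$\varrho(\theta)=\sqrt{w^2+\|z\|^2+\operatorname{dist}((s,y),\mathcal C)^2},\qquad h(\theta)=2w+2\langle u,z\rangle-\varrho(\theta).$$
Let $\varphi$ and $\psi$ vanish on $(-\infty,0]$ and have derivatives
$$\varphi'(t)=\big(\min\{t,2H-t\}\big)_+,\qquad\psi'(t)=\big(\min\{t,4w-t\}\big)_+.$$
Thus $0\le\varphi\le H^2$, $0\le\psi'\le\varphi'$, and $\psi=\varphi$ on $(-\infty,2w]$. For $Y\in\mathbb R^d$, set
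$$g_Y(\theta)=-s-\langle Y,y\rangle+\tfrac12\big(\|(s,y)\|-T\big)_+^2,\qquad Q_Y=g_Y-\varphi\circ h.$$
A sample is a pair $x=(X,\beta)$ of independent variables $X\sim\mathcal N(\mu,I_d/d)$ and $\beta\sim\mathrm{Bernoulli}(\pi)$. Its loss is
$$q(\theta,x)=g_X(\theta)-\varphi(h(\theta))-\Big(\frac\beta\pi-1\Big)\psi(h(\theta)). \tag{5}$$
The expected loss is $Q_\mu$.

**Lemma 3.** Let $\|\mu\|\le1$ and $\|Y\|\le2$.

(a) $Q_Y$ is $13$-smooth, $Q_Y(0)=0$, and $\min Q_Y$ exists and lies in $[-H^2-3T,-H^2]$. The loss (5) satisfies Assumption 2 with $\sigma^2=2$.

(b) If $\langle u,z\rangle\le\|z\|/4$, then $h(\theta)<2w$ and $Q_Y(\theta)\ge-4T$. If moreover $h(\theta)\ge0$, then
$$s\ge1,\qquad\|y/s-\mu\|\le\rho+\tau,\qquad|\langle y/s-\mu,v_j\rangle|\le2\tau\text{ for all }j. \tag{6}$$

### A.4 Descent of SGD

The loss (5) is affine in $x$, so averaging gradients amounts to averaging samples. Consider
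$$\theta_t=\theta_{t-1}-\gamma\nabla q(\theta_{t-1},(X_t,\beta_t)),$$
with $\beta_t\in[0,1]$, and let $Y_t=(X_1+\dots+X_t)/t$.

**Lemma 4.** There is an absolute constant $C_1$ for which the following holds. Let $\|\mu\|\le1$ and $t_0\le t_1\le T-C_1\ln(nT)$. Suppose that:

1. $\|Y_t-\mu\|\le1$ for all $t$;
2. $\|Y_t-\mu\|\le\rho$ and $|\langle Y_t-\mu,v_j\rangle|\le\tau$ for all $t\ge t_0$ and all $j$;
3. either $\pi=1$ and all $\beta_t=1$, or $\pi\le\gamma/(2n)$ and $\beta_t\ge1/n$ for some $t\in(t_0,t_1]$.

Then $\|\theta_T\|\le5nT$, and $Q_Y(\theta_T)\le\min Q_Y+7T$ whenever $\|Y\|\le2$.

### A.5 The Attack

Draw $\mu$ as in A.2, with $N_0=\eta N/4$. Draw $u,v_1,\dots,v_f$ and the Byzantine set $B=\{i_1<\dots<i_f\}$ uniformly and independently. Worker $i_j$ draws $R$ honest samples and computes the mean $\xi$ of their noises $X-\mu$. It adds $\|\xi\|v_j-\xi$ to each $X$, and then answers all requests correctly for the shifted data.

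The direction of $\xi$ is uniform, and is independent of $\|\xi\|$ and of the residuals $X-\mu-\xi$. The attack replaces this direction by $v_j$. The same joint law therefore arises as follows.

> **(★)** Draw $\mu$ and honest data for everybody. Draw $B$ and $u$ independently of them, and *define* $v_j=a_{i_j}/\|a_{i_j}\|$.

**Lemma 5.** If $5E\le\pi p_m$, the output $(\hat s,\hat y,\hat z)$ of any $(R,M)$-protocol under this attack satisfies
$$\Pr\big[\|\mu\|\le1\text{ and }\langle u,\hat z\rangle>\|\hat z\|/4\big]\le2\pi p_mM.$$

## Appendix B: Proof of Formal Statements

### B.1 Proof of Lemma 1

We may assume $d\ge32n/\vartheta^2$, since otherwise $3E>1$. Apply (F1) with $t=\vartheta/2$. Except with probability $2E$, the singular values of $(a_0,\dots,a_n)$ lie in $[1-\vartheta,1+\vartheta]$. Then $\|Z\|/\sqrt\Lambda$ lies in the same interval.

The covariance of $Z$ with each $X_{i,r}$ is $I_d/d-N_0\cdot I_d/(dN_0)=0$. By joint Gaussianity, $Z$ is independent of the data. Write $e=e'+Z/\Lambda$, where $e'=\hat\mu-\Lambda^{-1}\sum X_{i,r}$ is independent of $Z$. By (F2), except with probability $E$,
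$$\langle e',Z\rangle\ge-\frac{\vartheta}{4\sqrt n}\sqrt\Lambda\,\|e'\|.$$
If $\Lambda\|e\|^2\le4n$, then $\sqrt\Lambda\|e'\|\le2\sqrt n+1+\vartheta\le4\sqrt n$. Hence
$$\langle e,Z\rangle=\|Z\|^2/\Lambda+\langle e',Z\rangle\ge(1-\vartheta)^2-\vartheta\ge1-3\vartheta.\qquad∎$$

### B.2 Proof of Lemma 2

Suppose that the event of Lemma 1 holds and that $\|e\|\le\rho+\tau$. Then $\|e\|\le(1+\eta/4)/\sqrt N$. As $\Lambda\le(n+1)N$, we have $\Lambda\|e\|^2\le4n$, and so $\langle e,Z\rangle\ge1-3\vartheta$.

Let $S=\{i\ge1:|\langle e,a_i\rangle|>2\tau\|a_i\|\}$, and suppose that $|S|\le m-1$. By (3), $N_0+R_0+|S|R\le(1-3\eta/4)N$. Therefore
$$\begin{aligned}\langle e,Z\rangle&\le\|e\|\,\Big\|\sqrt{N_0+R_0}\,a_0+\sqrt R\sum_{i\in S}a_i\Big\|+2n\tau\sqrt R\,(1+\vartheta)\\&\le(1+\vartheta)\Big[\big(1+\tfrac\eta4\big)\sqrt{1-\tfrac{3\eta}4}+\tfrac\eta{50}\Big]\\&\le(1+\vartheta)\big(1-\tfrac\eta8+\tfrac\eta{50}\big)<1-3\vartheta.\end{aligned}$$
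This is a contradiction, so $|S|\ge m$.

None of the above depends on $B$. The event in the lemma requires $B\cap S=\emptyset$, which has conditional probability at most $\binom{n-m}f/\binom nf=p_m$. ∎

### B.3 Proof of Lemma 3

**(a)** Let $\Pi(\theta)$ be $\theta$ minus its projection onto the convex set $\mathcal C\times\{0\}$. This map is $1$-Lipschitz, and $\nabla\varrho=\Pi/\sqrt{w^2+\|\Pi\|^2}$. The Jacobian of $a\mapsto a/\sqrt{w^2+\|a\|^2}$ has norm at most $1/\sqrt{w^2+\|a\|^2}$. Hence $\|\nabla h\|\le3$, and $\nabla h$ has local Lipschitz constant at most $1/\varrho(\theta)$ at $\theta$.

Since $w,\|z\|\le\varrho$, we have $\varphi'(h)\le h_+\le3\varrho$. The gradient $\varphi'(h)\nabla h$ thus has local Lipschitz constant at most $9+3$ everywhere, so it is $12$-Lipschitz. As $g_Y$ is $1$-smooth, $Q_Y$ is $13$-smooth, for any $Y$.

The origin is at distance at least $\gamma t_0\ge2$ from $\mathcal C$, so $h(0)<0$ and $Q_Y(0)=0$. For each $(s,y)$, taking $z$ to be a large multiple of $u$ gives $\varphi(h)=H^2$. Therefore $\min Q_Y=\min g_Y-H^2$, where
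$$0\ge\min g_Y\ge-\sqrt5\,T-\tfrac52\ge-3T.$$

The gradient noise is the sum of two independent centered terms. The first is $-(0,X-\mu,0)$, with second moment $1$. The second is $-(\beta/\pi-1)\psi'(h)\nabla h$, with norm at most $6w/\pi\le1$.

**(b)** Here $h\le2w+\|z\|/2-\varrho\le2w-\varrho/2<2w$. It follows that $Q_Y\ge-3T-2w^2\ge-4T$.

If $h\ge0$, then $\varrho\le4w$, so $(s,y)$ is within $4w$ of some $(s',y')\in\mathcal C$. Thus $s\ge2-4w\ge1$, and $\|(y-s\mu)-(y'-s'\mu)\|\le8w$. Using $\rho\le1$ and $12w\le\tau$,
$$\|y-s\mu\|\le\rho(s+4w)+8w\le(\rho+\tau)s.$$
In the same way, $|\langle y-s\mu,v_j\rangle|\le\tau(s+4w)+8w\le2\tau s$. ∎

### B.4 Proof of Lemma 4

We show by induction that $\theta_t=(\gamma t,\ \gamma tY_t,\ \zeta_tu)$ with $\zeta_t\ge0$, and that $\zeta_t=0$ for $t\le t_0$. At such points $\|(s,y)\|\le\sqrt5\gamma T<T$, so $g_X$ is linear nearby. Write $h_t=h(\theta_t)$.

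For $t<t_0$, the distance to $\mathcal C$ is at least $\gamma>2w$. Then $h_t<0$, and only the linear part acts.

For $t\ge t_0$, hypothesis 2 gives $(s,y)\in\mathcal C$. Let $\chi(\zeta)=2w+2\zeta-\sqrt{w^2+\zeta^2}$, so that $\chi(0)=w$ and $1\le\chi'\le2$ on $[0,\infty)$. Then $h_t=\chi(\zeta_t)$ and $\nabla h(\theta_t)=(0,0,\chi'(\zeta_t)u)$. Consequently
$$\zeta_{t+1}=\zeta_t+\gamma A_t\chi'(\zeta_t),\qquad A_t=\varphi'(h_t)-\psi'(h_t)+\frac{\beta_{t+1}}\pi\psi'(h_t)\ge0.$$
This completes the induction, and shows that
$$h_{t_0}=w,\qquad\gamma A_t\le h_{t+1}-h_t\le4\gamma A_t. \tag{7}$$

*No overshoot.* If $h_t<4w$, then $A_t\le4w+2w/\pi\le1$. If $4w\le h_t\le2H$, then $A_t=\varphi'(h_t)\le2H-h_t$. In both cases (7) gives $h_{t+1}\le2H$. Since $\zeta\le\chi(\zeta)$, we get $\|\theta_T\|\le T+2H\le5nT$.

*Entering the valley.* We claim that $A_t\ge\varphi'(h_t)/2$ for $t\ge t_1$. This is immediate if $\pi=1$. Otherwise, note that $\psi'\ge w$ on $[w,3w]$. If $h<3w$ before the step provided by hypothesis 3, that step raises $h$ by at least $\gamma w/(n\pi)\ge2w$. Hence $h_{t_1}\ge3w$. On $[3w,\infty)$ we have $\psi'\le\varphi'/3$, which proves the claim.

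*Descending.* From $t_1$ on, $h_t$ grows by a factor of at least $1+\gamma/2$ per step until it reaches $H$. After that, $2H-h_t$ is multiplied by at most $1-\gamma/2$ per step. Since $H/w\le2400(nT)^5$, a total of $C_1\ln(nT)$ steps gives $2H-h_T\le1$, and so $\varphi(h_T)\ge H^2-\frac12$. Finally $g_Y(\theta_T)\le3T$, and Lemma 3(a) gives the result. ∎

### B.5 Proof of Lemma 5

Use description (★). Define the *reference run* by answering each request $(i,r,\theta)$ with $\nabla g_{X_{i,r}}(\theta)$. It depends only on the $X_{i,r}$ and the server's coins. The set $B$, the vector $u$ and the bits $\beta_{i,r}$ are independent of one another, and jointly independent of $\mu$, the $X_{i,r}$ and this run.

Call a request $(i,r,(s,y,z))$ of the reference run *revealing* if either

- $\langle u,z\rangle>\|z\|/4$, or
- $\beta_{i,r}=1$ and (6) holds.

The first case has probability at most $e^{-d/32}\le E$, by (F2). For the second, apply Lemma 2 with $\hat\mu=y/s$, taking $\hat\mu=0$ if $s<1$. By independence of the bit, its probability is at most $\pi(p_m+3E)$.

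Suppose that $\|\mu\|\le1$ and that a request is not revealing. By Lemma 3(b), either $h(\theta)<0$, or $h(\theta)<2w$ and $\beta_{i,r}=0$. In both cases (5) equals $g_{X_{i,r}}$ in a neighborhood of $\theta$. If no request is revealing, induction shows that the true run coincides with the reference run.

The reference output satisfies $\langle u,\hat z\rangle>\|\hat z\|/4$ with probability at most $E$. The probability in the lemma is therefore at most
$$M\big(E+\pi p_m+3E\big)+E\le M(\pi p_m+5E)\le2\pi p_mM.\qquad∎$$

The two losses agree on neighborhoods, so the lemma also holds if replies include function values or higher derivatives.

### B.6 Proof of Theorem 2

Take $d=\lceil Cn^2\eta^{-2}\ln(N/\delta)\rceil$, $t_0=\lceil(1-\eta/8)T\rceil$ and $t_1=t_0+\lceil\eta T/20\rceil$. The condition on $T$ ensures the requirements of A.1, as well as $N_0\ge4$ and $T-t_1\ge C_1\ln N$. It also gives $\pi\le\gamma/(2n)$ when $\pi\ne1$. Since $p_m\ge2^{-n}$ and $\pi\ge1/N$, we have $5E\le\pi p_m$.

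Use the distribution of A.5 conditioned on $\|\mu\|\le1$. This event has probability at least $3/4$, by Markov's inequality. Lemma 3(a) gives the values of $L$ and $\sigma$, and $\Delta\ge4N^2$. In particular $\Delta/N\ge8T$.

**(i)** Without an attack, $Y_t-\mu\sim\mathcal N(0,I_d/(dnt))$. Consider the event that $\|Y_t-\mu\|\le(1+\vartheta)/\sqrt{nt}$ for all $t$, and that $|\langle Y_t-\mu,v_j\rangle|\le\tau$ for all $t\ge t_0$ and all $j$. By (F2), it fails with probability at most
$$Te^{-d\vartheta^2/2}+2fTe^{-d\tau^2N/4}\le\delta/2.$$
It implies hypotheses 1 and 2 of Lemma 4, because $n\ge2$ and $(1+\vartheta)/\sqrt{1-\eta/8}\le1+\eta/8$. Hypothesis 3 is automatic if $\pi=1$, and otherwise fails with probability at most $e^{-\pi\eta N/20}=\delta/2$. Lemma 4 now gives (i).

**(ii)** By Lemma 3(b), $Q(\hat\theta)<-\Delta/N$ requires $\langle u,\hat z\rangle>\|\hat z\|/4$. By Lemma 5, this has conditional probability at most $\frac43\cdot2\pi p_mM\le3\pi p_mM$. ∎

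### B.7 Proof of Theorem 1

Enlarge the Byzantine set to size exactly $f$. Call a group or block *clean* if it involves no member of this set.

*Some group is clean.* Within one random ordering, the Byzantine positions form a uniform $f$-set. Move those lying in group $j$ to uniformly chosen free positions outside it. The result is a uniform $f$-set conditioned on group $j$ being clean, and every other unclean group stays unclean. Thus the events "group $j$ is clean" and "all earlier groups are unclean" are nonnegatively correlated.

Different orderings are independent, so all $J$ groups are unclean with probability at most $(1-p_m)^J\le\delta/2$. The groups are independent of the samples. Hence the run of $\mathcal A$ on the first clean group has its attack-free distribution.

*All scores are accurate.* Condition on the candidates; the validation samples have not yet been drawn. There are $g=\lfloor nV/b\rfloor\ge12(f+k)/\nu$ blocks. Each worker meets at most $V/b+2$ of them, so the number of unclean blocks is at most
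$$f(V/b+2)\le fg/n+3f\le(f/n+\nu/4)\,g.$$

Fix a candidate $\theta$. The function $t\mapsto\langle\nabla Q(t\theta),\theta\rangle$ is $LD^2$-Lipschitz. On a clean block, (2) therefore estimates $Q(\theta)-Q(0)$ with bias at most $LD^2/(4b)$ and variance at most $\sigma^2D^2/b$. By Chebyshev's inequality, its error exceeds $\epsilon/2$ with probability at most $\nu/4$, independently across clean blocks.

Apply Hoeffding's inequality twice, the first time for sampling without replacement. Except with probability $2e^{-k\nu^2/8}\le\delta/(2J)$, fewer than $(f/n+\nu/2)k$ of the candidate's blocks are unclean, and fewer than $\nu k/2$ are clean but inaccurate. Together these are fewer than $k/2$ blocks, so the median has error at most $\epsilon/2$.

With probability at least $1-\delta/2$, this holds for all candidates. The output is then within $\epsilon$ of the best candidate, which proves faithfulness. ∎

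### B.8 Proof of Corollary 1

**(a)** Apply Theorem 1 with $V=\lfloor\eta N/m\rfloor-1$. Since $f+k=\Theta(\ell)=O(n)$ and $N/m\ge T$, we have $b\ge1$ and $b=\Theta(nR/\ell)$. This gives (4).

It remains to check that $kb=O(N)$. If $m>n/4$, then $kb\le nV\le4N$. Otherwise (1) gives $\ln(1/p_m)\le3mf/n$. As $mf/n\ge1$, we get $k=O(mf/n)$ and $kb\le knV/f=O(N)$.

**(b)** On the problems of Theorem 2, $LD^2/100\le\frac{13}{16}\Delta$. By part (i) of that theorem, a faithful protocol attains $Q(\hat\theta)<Q(0)-\Delta/N$ with probability at least $1-2\delta\ge\frac12$. Part (ii), with the smaller value of $\pi$, gives $M\ge1/(6\pi p_m)=\Omega(N/p_m)$. ∎

### B.9 Proof of Corollary 2

Note that $m^*\ge\log_2f$ and that $\frac{n\ln f}{2f}\le m^*\le\frac{n\ln f}f$.

**(a)** Take $m=\lfloor(1-\eta/2)m^*\rfloor$ and $V=\lfloor\eta N/(4m)\rfloor$, so that $N/R\ge(1-\eta)m^*$. Since $m/n\to0$, (1) gives $J\le f^{1-\eta/2+o(1)}$ and $k=O(\ln f)$. Thus $J\le\lfloor n/m\rfloor$ and $Jk\le f\le g$. All groups are therefore disjoint, and so are all sets of blocks. Algorithm 1 is then streaming, and Theorem 1 applies.

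**(b)** Take $m=\lceil(1+\eta/2)m^*\rceil\le n-f$. Then
$$(m-1)R\le(1-\eta/4)N,\qquad p_m\le f^{-1-\eta/2},\qquad M\le nR\le2fN/\ln f.$$
Theorem 2, with $\eta/4$ in place of $\eta$, bounds the probability of progress by $O(f^{-\eta/2})$. As in B.8, faithfulness requires it to be at least $\frac12$. ∎

### B.10 Proof of Proposition 1

We use the two-point argument of Chen et al. (2018). Let $\lambda=f/(10n)$, $\kappa=\lambda/R$, and $q(\theta,x)=-x\theta+\frac L2(|\theta|-D)_+^2$ on $\mathbb R$. Under $\mathcal D_\pm$, let $x=\pm\sigma/\sqrt\kappa$ with probability $\kappa$, and $x=0$ otherwise. The learner outputs $D$ times the sign of the sum of its samples. It attains loss $-\sigma D\sqrt\kappa$ with probability at least $1-e^{-3}>0.95$.

The laws $P_\pm$ of one worker's data are at total variation distance at most $\lambda$. The measure $(1-\lambda)\max(P_+,P_-)$ thus has mass at most $1$. So there are distributions $A_\pm$ with
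$$(1-\lambda)P_++\lambda A_+=(1-\lambda)P_-+\lambda A_-.$$
Make each worker Byzantine independently with probability $\lambda$, with data drawn from $A_\pm$. The output has the same law for both signs, so for one sign $\Pr[Q(\hat\theta)<0]\le\frac12$.

At most $f$ workers are Byzantine with probability at least $0.9$. If $\epsilon<\sigma D\sqrt\kappa$, faithfulness would give $\Pr[Q(\hat\theta)<0]\ge0.9\cdot0.7>\frac12$. ∎

### B.11 Proof of Theorem 3

Use the construction with
$$m=n-f,\quad\eta=1/m,\quad R=16,\quad R_0=0,\quad N=16m,\quad\pi=1,\quad t_0=t_1=26,\quad d=\lceil Cn^4\ln n\rceil.$$
Then (3) holds, $N_0=4$, and $5E\le p_m=1/\binom nf$.

Let $\bar X_i$ be the mean of worker $i$'s vectors after the attack, and set $Q_i=g_{\bar X_i}-\varphi\circ h$. Let $\mathcal H$ be the complement of $B$. Then $Q=Q_Y$, where $Y$ is the mean of the $N$ honest vectors. Condition on the event that
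$$\|\mu\|\le1,\qquad\max_i\|\bar X_i-\mu\|\le\tfrac12,\qquad\|Y-\mu\|\le\rho,\qquad\max_j|\langle Y-\mu,v_j\rangle|\le\tau.$$
By Markov's inequality and (F2), it has probability at least $\frac12$. On this event, $\|\nabla Q_i-\nabla Q_j\|=\|\bar X_i-\bar X_j\|\le1$. Lemma 3(a), and Lemma 4 with $X_t=Y$, give (i).

One local gradient can be computed with $16$ requests. Lemmas 3(b) and 5 therefore bound the probability in (ii) by $2\cdot2p_m\cdot16M$. ∎

### B.12 Proof of Theorem 4

Rescale so that $\sigma=1$. The attackers compute the mean $\xi$ of the noises of all their $fR$ samples, and add $\|\xi\|v-\xi$ to each sample. As in (★), this is equivalent to drawing honest data and an independent set $B$, and defining $v$ as the direction of $\sum_{i\in B}a_i$.

Draw $\mu$ as in A.2, with $N_0=R/400$ and $R_0=0$. Apply Lemma 1 to $e=\hat\theta-\mu$ with $\vartheta=1/100$. With probability at least $1-2\delta$, its event holds and $\|e\|^2\le1/(mR)$. In that case $\Lambda\|e\|^2\le4n$, and the numbers $c_i=\sqrt R\langle e,a_i\rangle$ satisfy
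$$\sum_{i=1}^nc_i\ge0.97-1.01\sqrt{N_0}\,\|e\|\ge0.9,\qquad\sum_{i=1}^nc_i^2\le\frac{1.03}m.$$

Over the choice of $B$, the sum $\sum_{i\in B}c_i$ has mean at least $0.9f/n$ and variance at most $1.03f/(nm)$. By Chebyshev's inequality, it is at least $0.51f/n$ except with probability $7n/(fm)$. Since $\|\sum_{i\in B}a_i\|\le1.01\sqrt f$, we then have
$$\langle e,v\rangle\ge\frac{0.51f/n}{1.01\sqrt{fR}}\ge\frac{\sqrt f}{2n\sqrt R}.$$
The probability bound holds on average over $\mu$, and hence for some $\mu$. ∎
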